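\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{statement}{Statement}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{axiom}{Axiom}
\newcommand{\one}{\mathbf{1}}

\title{HOW MANY MESSAGES DOES LIBERALISM NEED?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note finds the least number of messages per player with which some choice liberal rule can be implemented in pure Nash equilibrium, given $n\geqslant3$ players, at least $2n$ outcomes and unrestricted preferences. The number is four for $n=3,4$, three for $n=5,6$, and two for $n\geqslant8$. For $n=7$, it is three with exactly fourteen outcomes and two with more. If equilibria must also withstand coalitions of up to $k$ players, two messages can suffice only when $n\geqslant4k+3$. When $n=4k+3$ and there are more than $2n$ outcomes, they suffice if and only if a skew Hadamard matrix of order $4k+4$ exists. With $q$ messages, the largest attainable $k$ is asymptotic to $(q-1)n/(2q)$. If undesirable mixed equilibria must be excluded, four messages are necessary, and they are sufficient for $n\geqslant6$.

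\medskip
\noindent\emph{Keywords:} liberalism, implementation, message space, coalition, skew Hadamard matrix.

\noindent\emph{JEL codes:} C72, D71, D82.
\end{abstract}

\section{Introduction}

\textsc{The formal study of liberalism} in social choice begins with Sen (1970), who asked that each individual have the last word on some pair of outcomes. Hermida-Rivera (2025) recently joined this idea to the implementation theory of Maskin (1999). He calls a social choice rule \emph{choice liberal} when each player has a pair of outcomes on which his strict preference puts the better outcome into the choice set and keeps the worse one out. His theorem says that such a rule can be Nash implemented exactly when there are $n\geqslant3$ players and at least $2n$ outcomes.

In his mechanism, a player picks one of his two outcomes and nominates one of the $n$ players. Each player therefore has $2n$ messages, although his right is only a choice between two things. This note asks how many messages are really needed. Can a society be liberal if each member says nothing but \emph{yes} or \emph{no}? The difficulty is that the same word must then both exercise the speaker's right and help to settle whose right prevails.

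Theorem~\ref{th.nash} answers the question for every $n\geqslant3$ and every outcome set with at least $2n$ elements. Four messages always suffice. Two suffice exactly when there are at least eight players, or seven players and a \emph{spare} outcome that belongs to nobody's pair.

The number seven is the first case of a general bound. Theorem~\ref{th.two} shows that if equilibria must withstand coalitions of up to $k$ players, a yes/no mechanism needs at least $4k+3$ players. Given a spare outcome, that many players suffice if and only if there is a skew Hadamard matrix of order $4k+4$. The skew Hadamard conjecture is thus equivalent to a statement about the implementation of rights. When the matrix exists, an additional player can replace the spare outcome. The case of exactly $4k+3$ players and no spare outcome is shown to be impossible for $k\leqslant2$, and is not settled here for $k\geqslant3$.

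Two further results show what extra messages buy. By Theorem~\ref{th.q}, $q$ messages protect a large society against coalitions comprising a share $(q-1)/(2q)$ of its members, and no more. By Theorem~\ref{th.mix}, excluding undesirable \emph{mixed} equilibria takes exactly four messages when $n\geqslant6$. All the other results, like that of Hermida-Rivera (2025), concern pure strategies.

The size of implementing mechanisms is an old concern. Saijo (1988) and Lombardi and Yoshihara (2013) shrink the strategy spaces of Maskin's mechanism, Reichelstein and Reiter (1988) study the dimension needed for Walrasian allocations, and Segal (2010) compares the communication needed for implementation with that needed for verification. Peleg (1998) studies rights through game forms, and Eliaz (2002) studies implementation with up to $k$ faulty, rather than colluding, players. For choice liberal rules, I know of no earlier bound better than $2n$ messages per player.

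The proofs have three parts. The first turns implementation into two geometric conditions on the outcome function. With two messages, one of them says that no player can affect whether his own pair is selected, which is the impartiality axiom of Holzman and Moulin (2013). The second part derives lower bounds, mainly by adapting the averaging argument of Plotkin (1960). The link between codes that attain Plotkin's bound and Hadamard matrices goes back to Bose and Shrikhande (1959). \emph{Skew} matrices arise here because a player's message cannot help to select his own pair. This puts zeros on a diagonal, and a parity argument of the kind used by Delsarte, Goethals and Seidel (1971) then forces skew symmetry. The third part builds mechanisms that match the bounds.

Sections~\ref{sec.env}--\ref{sec.ax} set out the environment, the mechanisms and the axioms. Section~\ref{sec.th} contains the results and their proofs, and Section~\ref{sec.ex} gives examples.

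\section{The Environment}\label{sec.env}

The \emph{players} form the set $N=\{1,\dots,n\}$, where $n\geqslant3$, and the \emph{outcomes} form the set $\Omega$. The \emph{domain} $\mathcal R$ consists of all profiles $R=(R_i)_{i\in N}$ of weak orderings of $\Omega$, and $P_i$ is the strict part of $R_i$. A \emph{social choice rule} is a map $\sigma:\mathcal R\to2^\Omega\setminus\{\emptyset\}$.

\section{Mechanisms}

A \emph{mechanism} $\gamma=(S,\eta)$ consists of a product $S=\prod_{i\in N}S_i$ of non-empty message sets and an outcome function $\eta:S\to\Omega$. Its \emph{width} is $\max_i|S_i|$.

Let $d(s,s')$ be the number of coordinates in which $s$ and $s'$ differ, and let $B(s,k)=\{s'\mid d(s,s')\leqslant k\}$ be the \emph{ball} of radius $k$ around $s$. The \emph{$i$-line} through $s$ is the set $S_i\times\{s_{-i}\}$.

\section{The Axioms}\label{sec.ax}

Player $i$ is \emph{decisive} over a two-element set $\Pi_i=\{a_i,b_i\}\subseteq\Omega$ if
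\[
(\forall R\in\mathcal R)(\forall\omega\in\Pi_i)\bigl[\omega P_i\bar\omega\Rightarrow(\omega\in\sigma(R)\text{ and }\bar\omega\notin\sigma(R))\bigr],
\]
where $\bar\omega$ denotes the other element of $\Pi_i$.

\begin{axiom}[Choice liberalism; Hermida-Rivera, 2025]
A rule is \emph{choice liberal} if each player $i$ is decisive over some pair $\Pi_i$.
\end{axiom}

As he observes, these pairs must be disjoint, since otherwise one player could force in an outcome that another forces out. Hence, \emph{it is assumed throughout that $|\Omega|\geqslant2n$}. Given disjoint pairs, the rule he implements is
\[
\lambda(R)=\bigcup_{i\in N}\{\omega\in\Pi_i\mid\omega R_i\bar\omega\}.
\]

Let $k\geqslant1$ be an integer. A profile $s\in S$ is a \emph{$k$-strong equilibrium} at $R$ if no non-empty coalition of at most $k$ players has a joint deviation that makes all its members strictly better off. The case $k=1$ is Nash equilibrium, and the case $k=n$ is the strong equilibrium of Aumann (1959). Write $H_k(\gamma,R)$ for the set of these equilibria.

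\begin{axiom}[$k$-strong implementability]
A rule $\sigma$ is \emph{$k$-strongly implementable} if some mechanism $\gamma$ satisfies $\eta(H_k(\gamma,R))=\sigma(R)$ for all $R\in\mathcal R$. It is so \emph{with $q$ messages} if $\gamma$ can be chosen to have width at most $q$. For $k=1$, the rule is called \emph{Nash implementable}.
\end{axiom}

\section{The Theorems}\label{sec.th}

\subsection{Two Lemmas}

Fix $k$ and disjoint pairs $\Pi_1,\dots,\Pi_n$. Player $i$ \emph{owns} the profile $s$ if $\eta(s)\in\Pi_i$. A profile $x$ is an \emph{anchor} of player $i$ for $\omega\in\Pi_i$ if he owns all of $B(x,k)$, and $\eta(s)=\omega$ for all $s\in B(x,k)$ with $s_i=x_i$. Balls with different owners are disjoint, so
\begin{equation}\label{eq.far}
d(x,y)\geqslant2k+1\quad\text{whenever $x$ and $y$ are anchors of different players.}
\end{equation}

\begin{lemma}\label{lem.char}
A mechanism $k$-strongly implements some rule under which each player $i$ is decisive over $\Pi_i$ if and only if
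\begin{itemize}
\item[\textup{(E)}] whenever $i$ owns $s$, both $a_i$ and $b_i$ occur on the $i$-line through $s$; and
\item[\textup{(A)}] each player $i$ has an anchor for $a_i$ and an anchor for $b_i$.
\end{itemize}
If these conditions hold and every profile has an owner, the implemented rule is $\lambda$.
\end{lemma}

\begin{proof}
Suppose such a rule $\sigma$ is implemented, and let $\omega\in\Pi_i$.

For (E), let $\eta(s)=\omega$. Let $i$ rank $\bar\omega$ strictly first and $\omega$ second, and let all other players be completely indifferent. Since $\omega\notin\sigma(R)$, some coalition gains by deviating from $s$. This coalition can only be $\{i\}$, and it must reach $\bar\omega$.

For (A), let $i$ rank $\bar\omega$ strictly last and $\omega$ strictly below all remaining outcomes. Let all other players rank $\omega$ strictly last. Since $\omega\in\sigma(R)$, some equilibrium $x$ yields $\omega$. Take $s\in B(x,k)$, and let $K$ be the set of coordinates in which $s$ differs from $x$. If $\eta(s)\notin\Pi_i$, or if $i\notin K$ and $\eta(s)\neq\omega$, then all members of $K$ gain by moving to $s$. Hence, $x$ is an anchor.

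Conversely, assume (E) and (A), and put $\sigma(R)=\eta(H_k(\gamma,R))$. Let $\omega\in\Pi_i$ satisfy $\omega R_i\bar\omega$. At an anchor for $\omega$, a coalition of at most $k$ players cannot change the outcome without $i$, and cannot benefit $i$. Thus, $\omega\in\sigma(R)$, and in particular $\sigma(R)\neq\emptyset$. If instead $\bar\omega P_i\omega$, then (E) gives $\omega\notin\sigma(R)$. Hence, $\sigma(R)\cap\bigcup_i\Pi_i=\lambda(R)$, which proves the remaining assertions.
\end{proof}

In the constructions, every message set contains two distinguished messages, $\alpha$ and $\beta$. A \emph{territory} for player $i$ is a set of profiles that contains a ball of radius $k$ and is closed under replacing the $i$th coordinate by $\alpha$ or by $\beta$.

\begin{lemma}\label{lem.terr}
\begin{enumerate}
\item[\textup{(i)}] Let $T_1,\dots,T_n\subseteq S$ be disjoint territories for players $1,\dots,n$. If they cover $S$, some mechanism on $S$ $k$-strongly implements $\lambda$. If $|\Omega|>2n$, some mechanism on $S$ $k$-strongly implements a choice liberal rule, whether or not they cover $S$.
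\item[\textup{(ii)}] Let $m<n$. Suppose $S_1\times\dots\times S_m$ contains territories for players $1,\dots,m$ and $n-m$ balls of radius $k$, all $n$ sets being disjoint. Then some mechanism on $S_1\times\dots\times S_m\times\{\alpha,\beta\}^{n-m}$ $k$-strongly implements $\lambda$.
\end{enumerate}
The same conclusions hold with any smaller positive integer in place of $k$.
\end{lemma}

\begin{proof}
(i) On $T_i$, let the outcome be $a_i$ if $s_i=\alpha$ and $b_i$ otherwise. Send any uncovered profiles to an outcome outside $\bigcup_i\Pi_i$. Closure gives (E).

Let $B(c,k)\subseteq T_i$, and take $s\in B((\alpha,c_{-i}),k)$. If $s_i=\alpha$, then $(c_i,s_{-i})\in B(c,k)$, so $s\in T_i$ by closure and $\eta(s)=a_i$. If $s_i\neq\alpha$, then $s\in B(c,k)\subseteq T_i$. Hence, $(\alpha,c_{-i})$ is an anchor for $a_i$. Likewise, $(\beta,c_{-i})$ is an anchor for $b_i$, and Lemma~\ref{lem.char} applies.

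(ii) Give one ball to each player $j>m$, and add all uncovered points to the set of player $n$. The products of these $n$ sets with $\{\alpha,\beta\}^{n-m}$ are territories that partition the profile space, so (i) applies.

The last assertion holds because territories remain territories when $k$ is reduced.
\end{proof}

\subsection{Two Messages}

A \emph{skew Hadamard matrix} of order $m$ is an $m\times m$ matrix $M$ with entries $\pm1$ such that $MM^\top=mI$ and $M+M^\top=2I$. Paley (1933) constructed one of order $p+1$ for every prime power $p\equiv3\pmod4$. The \emph{skew Hadamard conjecture} says that one exists for every order divisible by four. To my knowledge it remains open; see Egan et al.\ (2026) for recent work on constructing Hadamard matrices.

\begin{theorem}\label{th.two}
Let $k\geqslant1$ and $|\Omega|\geqslant2n$.
\begin{enumerate}
\item[\textup{(i)}] If $n<4k+3$, no choice liberal rule is $k$-strongly implementable with two messages.
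\item[\textup{(ii)}] If $n=4k+3$ and $|\Omega|>2n$, some choice liberal rule is $k$-strongly implementable with two messages if and only if there is a skew Hadamard matrix of order $4k+4$.
\item[\textup{(iii)}] If $n=4k+3$, $|\Omega|=2n$ and $k\leqslant2$, no choice liberal rule is $k$-strongly implementable with two messages.
\item[\textup{(iv)}] If there is a skew Hadamard matrix of some order $m=4\ell+4$ with $\ell\geqslant k$ and $m\leqslant n$, then $\lambda$ is $k$-strongly implementable with two messages.
\end{enumerate}
\end{theorem}

\begin{proof}
By (E) and (A), no player can have a single message. So let every message set be $\{\alpha,\beta\}=\{1,-1\}$. For a vector $u$ with entries in $\{1,0,-1\}$, let $T(u)$ be the set of $\pm1$ vectors of the same length that disagree with $u$ in at most $k$ of its non-zero coordinates. Then
\begin{equation}\label{eq.disj}
T(u)\cap T(v)=\emptyset\iff u\text{ and }v\text{ have opposite signs in at least }2k+1\text{ coordinates.}
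\end{equation}
Indeed, a $\pm1$ vector disagrees with exactly one of $u$ and $v$ in each coordinate where they have opposite signs. These disagreements can be divided at will, and none is needed elsewhere.

There are two statements to prove: the obstructions and the constructions.

\begin{statement}
Parts \textup{(i)} and \textup{(iii)} hold, and the matrix in \textup{(ii)} is necessary.
\end{statement}

Suppose a mechanism of width two $k$-strongly implements a choice liberal rule. Take an anchor of player $i$, and replace its $i$th coordinate by $0$ to obtain a vector $c_i$. By (E), the set of profiles owned by $i$ is closed under reversing the $i$th coordinate. Hence, $i$ owns all of $T(c_i)$, and the sets $T(c_i)$ are disjoint.

\begin{claim}
$n\geqslant4k+3$.
\end{claim}

For $i\neq j$, the vectors $c_i$ and $c_j$ are both non-zero in exactly $n-2$ coordinates. By \eqref{eq.disj},
\[
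\langle c_i,c_j\rangle\leqslant(n-2)-2(2k+1)=n-4k-4.
\]
Since $\langle c_i,c_i\rangle=n-1$,
\begin{equation}\label{eq.sum}
0\leqslant\Bigl\|\sum_{i\in N}c_i\Bigr\|^2\leqslant n(n-1)(n-4k-3).
\end{equation}
This proves the claim, and hence (i).

\begin{claim}
If $n=4k+3$, there is a skew Hadamard matrix of order $n+1$.
\end{claim}

Equality holds in \eqref{eq.sum}, so $\langle c_i,c_j\rangle=-1$ for all $i\neq j$. The square matrix $C=(c_{ij})$ with rows $c_i$ therefore satisfies $CC^\top=nI-\one\one^\top$, where $\one$ is the all-ones column.

The symmetric matrix $C^\top C$ has the same eigenvalues: $n$ with multiplicity $n-1$, and $0$ once. Thus, $C^\top C=nI-vv^\top$ for some $v$ with $Cv=0$. Each diagonal entry of $C^\top C$ is $n-1$, so each entry of $v$ is $\pm1$. Exchange the names of the two messages of each player $j$ with $v_j=-1$. This preserves $CC^\top$ and gives $C\one=0$. Hence, every row now has exactly $2k+1$ entries equal to $1$.

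Outside coordinates $i$ and $j$, rows $i$ and $j$ differ in exactly $2k+1$ places. This number is odd, so the two rows together have an odd number of ones outside those coordinates. They have $4k+2$ ones in all, so exactly one of $c_{ij}$ and $c_{ji}$ equals $1$. Thus, $C^\top=-C$. It follows that
\begin{equation}\label{eq.W}
W=\begin{pmatrix}0&-\one^\top\\ \one&C\end{pmatrix}
\end{equation}
satisfies $W^\top=-W$ and $WW^\top=nI$. Hence, $I+W$ is skew Hadamard.

\begin{claim}
If $n=4k+3$ and $k\leqslant2$, then $|\Omega|>2n$.
\end{claim}

Suppose $|\Omega|=2n$, so that every profile has an owner. Match each profile with the one obtained by reversing its owner's message. By (E), this partitions $S$ into couples.

Keep the labelling in which $C\one=0$, and let the \emph{weight} of a profile be its number of ones. Let $e_w$ count the couples with weights $w$ and $w+1$. Then $e_0=1$ and $e_{w-1}+e_w=\binom nw$, so $e_w=\binom{n-1}w$.

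If $k=1$, each $c_i$ has three ones. Reversing any one of them gives a couple in $T(c_i)$ with weights $2$ and $3$. Hence, $e_2\geqslant7\cdot3=21$, whereas $\binom62=15$.

If $k=2$, each $c_i$ has five entries of each sign. Reversing none, or one of each sign, gives $26$ couples in $T(c_i)$ with weights $5$ and $6$. Hence, $e_5\geqslant11\cdot26=286$, whereas $\binom{10}5=252$. This proves (iii).

\begin{statement}
The matrix in \textup{(ii)} is sufficient, and part \textup{(iv)} holds.
\end{statement}

Let $M$ be skew Hadamard of order $m=4k+4$, and put $W=M-I$. Then $W^\top=-W$ and $WW^\top=(m-1)I$. Reversing the signs of a row and of the corresponding column preserves these identities, so $W$ may be assumed to have the form \eqref{eq.W}.

By orthogonality, each row $c_i$ of $C$ sums to zero, and any two rows have inner product $-1$. Hence, any two of the vectors $c_1,\dots,c_{m-1},\one$ have opposite signs in exactly $2k+1$ coordinates. By \eqref{eq.disj}, the territories $T(c_1),\dots,T(c_{m-1})$ and the ball $T(\one)$ are disjoint. Lemma~\ref{lem.terr}(i) now completes part (ii), and Lemma~\ref{lem.terr}(ii) implements $\lambda$ when $n=m$.

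Next, let $w_1,\dots,w_m$ be the rows of $W$. Any two of the $2m$ vectors $\pm w_i$ have opposite signs in at least $(m-2)/2=2k+1$ coordinates. The territories $T(w_i)$ and the sets $T(-w_i)$ are therefore disjoint, and each $T(-w_i)$ contains a ball of radius $k$. Lemma~\ref{lem.terr}(ii) thus implements $\lambda$ when $m<n\leqslant2m$.

Finally, take $M$ as in (iv). The classical doubling
\[
M\mapsto\begin{pmatrix}M&M\\-M^\top&M^\top\end{pmatrix}
\]
gives a skew Hadamard matrix of twice the order. After repeated doubling, the order $m=4\ell+4$ satisfies $m\leqslant n\leqslant2m$, and still $\ell\geqslant k$. Apply the constructions above with $\ell$ in place of $k$, and use the last assertion of Lemma~\ref{lem.terr}.
\end{proof}

\begin{corollary}
If $4k+3$ is a prime power and $|\Omega|>2n$, some choice liberal rule is $k$-strongly implementable with two messages if and only if $n\geqslant4k+3$. Moreover, this equivalence extends to every $k\geqslant1$, for all $n$ and all $|\Omega|>2n$, if and only if the skew Hadamard conjecture is true.
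\end{corollary}

\begin{proof}
Combine parts (i), (ii) and (iv) with Paley's construction, which also supplies order four.
\end{proof}

\subsection{Nash Implementation}

\begin{theorem}\label{th.nash}
Let $n\geqslant3$ and $|\Omega|\geqslant2n$. The least $q$ such that some choice liberal rule is Nash implementable with $q$ messages is
\[
q=\begin{cases}
4&\text{if }n\in\{3,4\},\\
3&\text{if }n\in\{5,6\},\text{ or }n=7\text{ and }|\Omega|=14,\\
2&\text{if }n\geqslant8,\text{ or }n=7\text{ and }|\Omega|>14.
\end{cases}
\]
Outside the case $n=7$ and $|\Omega|>14$, the rule can be taken to be $\lambda$.
\end{theorem}

\begin{proof}
Here $k=1$. A skew Hadamard matrix of order eight exists, so Theorem~\ref{th.two} shows that two messages suffice in exactly the stated cases. Three statements remain.

\begin{statement}
If $n\in\{3,4\}$, no choice liberal rule is Nash implementable with three messages.
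\end{statement}

Suppose otherwise. Duplicating messages does not affect equilibrium outcomes, so let $S=\{0,1,2\}^n$. Fix anchors $x^i$ for $a_i$ and $y^i$ for $b_i$.

There are $2n-1$ $i$-lines with $d(s_{-i},x^i_{-i})\leqslant1$. By (A) and (E), player $i$ owns at least two profiles on each, and all three on the line through $x^i$. Hence, he owns at least $4n-1$ profiles. For $n=3$, this requires $33$ profiles out of $27$, a contradiction.

Let $n=4$. Note first that
\begin{equation}\label{eq.own}
x^i_i=y^i_i\ \Longrightarrow\ d(x^i,y^i)=3,
\end{equation}
since otherwise some profile with that $i$th coordinate would lie within distance one of both anchors, and would yield both $a_i$ and $b_i$.

Call player $i$ \emph{aligned} if $x^i_{-i}=y^i_{-i}$. Two distinct balls of radius one in $\{0,1,2\}^3$ have seven points each and share at most three. So a player who is not aligned owns at least two profiles on each of eleven lines, and three on two of them, making at least $24$. Since $3\cdot24+15>81$, at least two players are aligned, say $1$ and $2$.

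For $i\in\{1,2\}$, label as $0$ the message of $i$ that neither of his anchors uses. The anchors of players $1$ and $2$ are then $(\ast,u_2,u_3,u_4)$ and $(v_1,\ast,v_3,v_4)$, where $\ast$ ranges over $\{1,2\}$. Write $[\,\cdot\,]$ for the indicator of a condition. By \eqref{eq.far},
\begin{equation}\label{eq.uv}
[v_1=0]+[u_2=0]+[u_3\neq v_3]+[u_4\neq v_4]\geqslant3,
\end{equation}
and every $z\in\{x^3,y^3,x^4,y^4\}$ satisfies
\begin{equation}\label{eq.z}
\begin{aligned}
&[z_1=0]+[z_2\neq u_2]+[z_3\neq u_3]+[z_4\neq u_4]\geqslant3,\\
&[z_1\neq v_1]+[z_2=0]+[z_3\neq v_3]+[z_4\neq v_4]\geqslant3.
\end{aligned}
\end{equation}
By \eqref{eq.uv}, at least one of $v_1$ and $u_2$ is zero. By symmetry, let $v_1=0$.

\begin{claim}
$u_2=0$ is impossible.
\end{claim}

In this case, the first two coordinates contribute exactly $2$ to the sum of the left-hand sides of \eqref{eq.z}. Hence, $z_3\notin\{u_3,v_3\}$ and $z_4\notin\{u_4,v_4\}$. By \eqref{eq.uv} and the symmetry between players $3$ and $4$, assume $u_4\neq v_4$. Then $x^3,y^3,x^4,y^4$ have the same fourth coordinate.

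By \eqref{eq.far}, each of $x^3,y^3$ differs from each of $x^4,y^4$ in the third coordinate, where at most two values are available. Thus, $x^3$ and $y^3$ agree in coordinates $3$ and $4$, contradicting \eqref{eq.own}.

\begin{claim}
$u_2\neq0$ is impossible.
\end{claim}

By \eqref{eq.uv}, messages can be relabelled so that $u_2=u_3=u_4=1$ and $v_3=v_4=2$. The solutions of \eqref{eq.z} are then
\[
z_1=0,\ \ z_2z_3z_4\in\{000,010,001\};\qquad z_1\neq0,\ \ z_2z_3z_4\in\{000,200,020,002\}.
\]
Two of these are at distance at least three only if their first coordinates differ and each has one non-zero entry among the last three, in different positions.

There are only three such positions. So one of players $3$ and $4$, say $3$, uses the same position in both his anchors. By \eqref{eq.own}, these anchors differ in coordinate $3$. After possibly exchanging messages $1$ and $2$ of player $1$, they are $(0,0,1,0)$ and $(1,0,2,0)$. The anchors of player $4$ must then be $(2,2,0,0)$ and $(2,0,0,2)$.

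Consider the $3$-line through $(0,0,1,2)$. Player $3$ owns this profile, since it is adjacent to $(0,0,1,0)$. But player $4$ owns $(0,0,0,2)$, which is adjacent to $(2,0,0,2)$, and player $2$ owns $(0,0,2,2)$, which is adjacent to $(0,1,2,2)$. This contradicts (E).

\begin{statement}
If $n\in\{3,4\}$, then $\lambda$ is Nash implementable with four messages.
\end{statement}

Let $S_i=\{\alpha,\beta,0,1\}$. The \emph{pattern} of a profile is obtained by replacing each $\alpha$ and $\beta$ by $\star$. For $n=4$, put
\[
w_1=(\star,0,1,0),\quad w_2=(1,\star,0,0),\quad w_3=(0,1,\star,0),\quad w_4=(0,0,0,\star).
\]
For $n=3$, delete the last word and the last coordinate. In both cases, any two words are at distance three. Assign a profile to $i$ if its pattern is within distance one of $w_i$. Assign any other profile to the first player who has a $\star$, or to player $1$ if nobody has one.

The set assigned to $i$ contains a ball of radius one. To check closure, take $s$ in this set and replace $s_i$ by $\alpha$ or $\beta$. If $s_i\in\{\alpha,\beta\}$ already, the pattern does not change. If not, and the pattern was within distance one of $w_i$, it becomes $w_i$. In the remaining case, $i=1$ and the new pattern has its only $\star$ in the first position. It then differs from every $w_j$ with $j\neq1$ in positions $1$ and $j$, so it is again assigned to player $1$. Lemma~\ref{lem.terr}(i) applies.

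\begin{statement}
If $n\in\{5,6,7\}$, then $\lambda$ is Nash implementable with three messages.
\end{statement}

Let $S_i=\{\alpha,\beta,0\}$, and first let $n=5$, with indices read modulo $5$. Assign each profile $s$ according to its support $Z=\{j\mid s_j\neq0\}$:
\[
\begin{array}{l|l}
\text{Support }Z&\text{Assigned to}\\\hline
\{i-2,i\}\text{ or }\{i-2,i-1,i\}&i\\
\{i-1,i\}\text{ or }N\setminus\{i+2\}&i\text{ if }s_{i-1}=\beta;\quad i+1\text{ if }s_{i-1}=\alpha\\
\text{any other non-empty set}&\min Z\\
\emptyset&1
\end{array}
\]
Each support occurs in the table exactly once.

To check closure, suppose first that the assigned player belongs to $Z$. Switching between $\alpha$ and $\beta$ then changes neither $Z$ nor the entry that the table consults. He lies outside $Z$ in only two cases. One is player $i+1$ with $Z=\{i-1,i\}$, and the other is player $1$ with $Z=\emptyset$. Adding him gives the supports $\{i-1,i,i+1\}$ and $\{1\}$, which are assigned to him.

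Define $c^i$ by $(c^i_{i-2},c^i_{i-1},c^i_i,c^i_{i+1},c^i_{i+2})=(\alpha,\beta,\alpha,0,0)$. Every profile in $B(c^i,1)$ is of one of the following kinds:
\begin{itemize}
\item its support is $\{i-2,i-1,i\}$ or $\{i-2,i\}$;
\item its support is $\{i-1,i\}$ or $N\setminus\{i+2\}$, and $s_{i-1}=\beta$;
\item its support is $\{i-2,i-1\}$ or $N\setminus\{i+1\}$, and $s_{i-2}=\alpha$.
\end{itemize}
All of these are assigned to $i$. Thus, Lemma~\ref{lem.terr}(i) settles $n=5$.

For $n\in\{6,7\}$, use the smaller disjoint territories $B(c^i,1)\cup B((\beta,c^i_{-i}),1)$ in $\{\alpha,\beta,0\}^5$. Each of their centres has exactly two zeros and at least one $\beta$. It is therefore at distance at least three from both $(0,0,0,0,0)$ and $(\alpha,\alpha,\alpha,\alpha,\alpha)$. Apply Lemma~\ref{lem.terr}(ii) with the balls around one or both of these points.
\end{proof}

\subsection{More Messages \& Larger Coalitions}

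\begin{theorem}\label{th.q}
Let $|\Omega|\geqslant2n$, $k\geqslant1$ and $q\geqslant2$.
\begin{enumerate}
\item[\textup{(i)}] If $k>\frac{q-1}{2q}n+\frac12$, no choice liberal rule is $k$-strongly implementable with $q$ messages.
\item[\textup{(ii)}] If $k\leqslant\frac{q-1}{2q}n-\frac12\sqrt{n\ln n}-2$, then $\lambda$ is $k$-strongly implementable with $q$ messages.
\item[\textup{(iii)}] With no limit on messages, some choice liberal rule is $k$-strongly implementable if and only if $n\geqslant2k+1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Given the two lemmas, parts (i) and (ii) follow from standard coding arguments.

(i) Suppose such a rule is implemented, and take one anchor of each player. Each coordinate distinguishes at most $(1-1/q)n^2/2$ of the $\binom n2$ pairs of anchors. Summing over coordinates and using \eqref{eq.far} gives Plotkin's bound,
\[
2k+1\leqslant\Bigl(1-\frac1q\Bigr)\frac{n^2}{n-1}\leqslant\Bigl(1-\frac1q\Bigr)n+2.
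\]

(ii) Draw words $w_1,\dots,w_n$ of length $n-1$ independently and uniformly over $q$ messages. The distance between two of them is binomial, with $n-1$ trials and mean
\[
(1-1/q)(n-1)\geqslant2k+3+\sqrt{n\ln n}.
\]
By the inequality of Hoeffding (1963), it falls at least $t$ below its mean with probability at most $e^{-2t^2/(n-1)}$. So it is less than $2k+3$ with probability at most $n^{-2}$. Hence, for some draw, the balls $B(w_i,k+1)$ are disjoint.

For $i<n$, the words that differ from $w_i$ in at most $k$ coordinates other than $i$ form a territory for $i$ inside $B(w_i,k+1)$. Apply Lemma~\ref{lem.terr}(ii) to these territories and $B(w_n,k)$.

(iii) Necessity follows from \eqref{eq.far}. For sufficiency, lower the quota in the mechanism of Hermida-Rivera (2025). Let $S_i=\Pi_i\times N$. Select the outcome named by the player who has more than $n/2$ nominations, or by player $1$ if there is no such player. Condition (E) holds because a player can change his outcome while keeping his nomination. Since $n-k>n/2$, a profile at which everyone nominates $i$ is an anchor for the outcome that $i$ names. Lemma~\ref{lem.char} applies.
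\end{proof}

\subsection{Mixed Strategies}

Say that a finite mechanism implements $\sigma$ \emph{securely against mixing} if it Nash implements $\sigma$ and has the following property. For every profile of von Neumann--Morgenstern utilities, with induced orderings $R$, every mixed Nash equilibrium yields an outcome in $\sigma(R)$ with probability one. See Maskin (1999) and Mezzetti and Renou (2012) for requirements of this kind.

\begin{theorem}\label{th.mix}
No mechanism of width at most three implements a choice liberal rule securely against mixing. If $n\geqslant6$ and $|\Omega|\geqslant2n$, some mechanism of width four implements $\lambda$ securely against mixing.
\end{theorem}

\begin{proof}
Suppose a mechanism of width at most three does so. Fix players $i\neq j$. Let all players other than $i$ be completely indifferent and use any independent, fully mixed strategies. Any best response of $i$ then completes an equilibrium. Since $i$ owns the $i$-line through each of his anchors, each of his messages yields $\Pi_i$ with positive probability.

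Let $p(s_i)$ be the probability that message $s_i$ yields $\Pi_j$. Give $i$ utility $1$ on $\Pi_j$, utility $\varepsilon$ at $a_i$, and utility $0$ elsewhere. For small $|\varepsilon|$, his best responses maximise $p$. If $\varepsilon>0$, they never yield $b_i$. If $\varepsilon<0$, they never yield $a_i$. No message avoids both outcomes, so $p$ has at least two maximisers. Replacing the utility $1$ by $-1$ shows that it also has at least two minimisers. As $|S_i|\leqslant3$, the function $p$ is constant.

By continuity, $p$ remains constant when the others use pure strategies. So no player other than $j$ ever affects whether $j$ owns the profile. But $j$ owns a whole $j$-line, and hence every profile. This contradicts (A) for the other players.

For the second assertion, take binary words $w_1,\dots,w_n$ of length $n$ at mutual distance at least three. They exist because the shortened Hamming code has $2^{n-\lceil\log_2(n+1)\rceil}\geqslant n$ words for $n\geqslant6$. Let $S_i=\Pi_i\times\{0,1\}$. Select the outcome named by the player whose word is nearest to the vector of second components, breaking ties by index. Conditions (E) and (A) hold for $k=1$, so this mechanism Nash implements $\lambda$.

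Suppose a mixed profile yields $\omega\in\Pi_i$ with positive probability, where $\bar\omega P_i\omega$. Player $i$ can always name $\bar\omega$ while keeping his second component. This turns $\omega$ into $\bar\omega$ and changes no other outcome, so the profile is not an equilibrium.
\end{proof}

\section{Examples}\label{sec.ex}

\subsection{Seven Players \& Fifteen Outcomes}

Seven neighbours, numbered modulo $7$, share a plot of land. Neighbour $i$ has two plans for it, $a_i$ and $b_i$, and the fifteenth outcome leaves it fallow. Each neighbour says yes or no. The \emph{template} of $i$ asks for
\[
\text{yes from }i+1,\ i+2,\ i+4;\qquad\text{no from }i+3,\ i+5,\ i+6.
\]
If at least five of these six answers fit, the outcome is $a_i$ when $i$ says yes and $b_i$ when he says no. If no template fits that well, the land lies fallow. Any two templates conflict in three places, so at most one can qualify. These templates are the rows of $C$ in Paley's matrix of order eight.

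Suppose neighbour $1$ prefers $a_1$ to $b_1$, and exactly neighbours $1,2,3,5$ say yes. The outcome is $a_1$. Nobody else can change it alone, and neighbour $1$ can only change it to $b_1$, so this is a Nash equilibrium. No equilibrium yields $b_1$, because neighbour $1$ would switch to yes. By Theorem~\ref{th.nash}, no yes/no mechanism for six neighbours Nash implements a choice liberal rule.

\subsection{Eight Players \& Sixteen Outcomes}

Now suppose the land cannot lie fallow. The seven neighbours then need a third message. But if an eighth neighbour arrives with two plans of her own, yes and no are enough again. Keep the seven templates, and let her answer choose between her plans whenever none qualifies. If the first seven all say yes, every template fails in three places, and no single deviation makes one qualify. Thus, she has an anchor for each of her plans, and the mechanism Nash implements $\lambda$.

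\subsection{Coalitions of Two}

In the first example, neighbours $2$ and $3$ can upset the equilibrium by switching to no together. The template of neighbour $4$ then qualifies, and the outcome becomes $b_4$, which both may prefer to $a_1$. By Theorem~\ref{th.two}, withstanding such pairs with yes/no answers takes at least eleven neighbours. Eleven suffice if the land may lie fallow: the template of $i$ asks for yes from $i+1,i+3,i+4,i+5,i+9$ modulo $11$, asks for no from the other five, and tolerates two mismatches. If the land may not lie fallow, the least number of neighbours is twelve.

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

Aumann, R. J. (1959). Acceptable points in general cooperative $n$-person games. In \emph{Contributions to the Theory of Games IV}, 287--324. Princeton University Press.

Bose, R. C., \& Shrikhande, S. S. (1959). A note on a result in the theory of code construction. \emph{Information and Control}, 2, 183--194.

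Delsarte, P., Goethals, J.-M., \& Seidel, J. J. (1971). Orthogonal matrices with zero diagonal. II. \emph{Canadian Journal of Mathematics}, 23, 816--832.

Egan, R., Kotsireas, I., London, S., \& \'O Cath\'ain, P. (2026). Recent progress in the construction of Hadamard matrices. arXiv:2610.27175.

Eliaz, K. (2002). Fault tolerant implementation. \emph{Review of Economic Studies}, 69, 589--610.

Hermida-Rivera, H. (2025). The implementability of liberalism. arXiv preprint, June 2025.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58, 13--30.

Holzman, R., \& Moulin, H. (2013). Impartial nominations for a prize. \emph{Econometrica}, 81, 173--196.

Lombardi, M., \& Yoshihara, N. (2013). A full characterization of Nash implementation with strategy space reduction. \emph{Economic Theory}, 54, 131--151.

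Maskin, E. (1999). Nash equilibrium and welfare optimality. \emph{Review of Economic Studies}, 66, 23--38.

Mezzetti, C., \& Renou, L. (2012). Implementation in mixed Nash equilibrium. \emph{Journal of Economic Theory}, 147, 2357--2375.

Paley, R. E. A. C. (1933). On orthogonal matrices. \emph{Journal of Mathematics and Physics}, 12, 311--320.

Peleg, B. (1998). Effectivity functions, game forms, games, and rights. \emph{Social Choice and Welfare}, 15, 67--80.

Plotkin, M. (1960). Binary codes with specified minimum distance. \emph{IRE Transactions on Information Theory}, 6, 445--450.

Reichelstein, S., \& Reiter, S. (1988). Game forms with minimal message spaces. \emph{Econometrica}, 56, 661--692.

Saijo, T. (1988). Strategy space reduction in Maskin's theorem: Sufficient conditions for Nash implementation. \emph{Econometrica}, 56, 693--700.

Segal, I. R. (2010). Nash implementation with little communication. \emph{Theoretical Economics}, 5, 51--71.

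Sen, A. (1970). The impossibility of a Paretian liberal. \emph{Journal of Political Economy}, 78, 152--157.

\endgroup
\end{document}
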